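# HOW MANY FRESH SAMPLES IS SUBSAMPLE REGENERATION WORTH? A SHARP ONE-SUCCESS PRINCIPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Doubly propagated calibration (DPC) builds a prediction set under covariate shift by refitting its nuisance models on $M$ random subsamples, drawn at rate $\rho$, and taking the union of the resulting sets. One successful run is enough for coverage. However, the runs share one dataset and can fail together, so the existing guarantee assumes a lower bound on the chance of success given that dataset. We ask how many independent fitting samples the $M$ runs are worth, for arbitrary learners and distributions. If success survives the deletion of $r$ observations, the worst-case answer, to first order in the exponent, is
$$\min\{M^{1-\rho},\,e^{\kappa_\rho r}\},\qquad\text{where }\kappa_\rho>0\text{ solves }\rho(e^{\kappa}-1)=\kappa .$$
The guarantee follows from a finite-sample inequality whose constants depend only on $\rho$ and which applies to arbitrarily rare successes. We also determine the exact worst-case exponent of the probability that all runs fail. At DPC's 20% subsampling rate, a success that has small probability $q$ under fresh data is recovered with $q^{-1.25+o(1)}$ runs and a deletion margin of about $0.376\log(1/q)$ observations. Neither constant can be lowered.

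## 1 INTRODUCTION

Conformal prediction under covariate shift relies on estimated nuisance functions. Weighted calibration uses a density ratio (Tibshirani et al., 2019), and doubly robust calibration adds a conditional distribution function for the score (Yang et al., 2024). A poor fit can produce a set that undercovers. Anonymous (2026) proposed DPC to reduce this risk. It refits the nuisances on many subsamples, tilts each set of weights, and reports the largest calibrated threshold.

DPC rests on a *one-success principle*: the union covers whenever one candidate does. If every run received fresh data and succeeded with probability $q$, about $1/q$ runs would suffice. But the runs reuse one dataset, which may contain no successful subsample at all. Condition A.5 of Anonymous (2026) excludes this by assuming a lower bound on the success probability *given the data*. This leaves a basic question. When does good luck that is possible under fresh data also occur among the subsamples of the data in hand, and how often?

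Earlier work approaches this question from two directions. Sampling-and-union methods prove that some run succeeds under conditions on the nuisance model or the regeneration mechanism (Guo, 2023; Zheng et al., 2025; Heng et al., 2026). General subsampling theory allows arbitrary statistics, but it controls probabilities up to an additive error that vanishes only as the subsampling rate tends to zero (Hoeffding, 1963; Politis and Romano, 1994). DPC uses black-box learners at a fixed rate. Moreover, when bias makes a typical fit undercover, success is a rare event.

We answer the question through one property of the learner, its *deletion margin*: the number of observations that can be removed from a successful subsample without destroying the success. With no margin, infinitely many runs can be worth only $1/\rho$ fresh samples. With a margin of order $\log M$, the $M$ runs are worth $M^{1-\rho}$ fresh samples. This holds for every sample size, with no smoothness, symmetry, or normal approximation.

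Theorem 3.1 gives the finite-sample guarantee, and Theorem 3.2 shows that its leading terms are exact. The two resources turn out not to trade off. Once the margin guarantees that a single successful subsample exists, it already guarantees as large a fraction of successful subsamples as any larger margin could.

## 2 Notation and Background

A score $R(x,y)$ defines nested prediction sets $\{y:R(x,y)\le\theta\}$. Their target coverage is $\operatorname{cov}(\theta)=\mathbb P_{\rm tar}\{R(X,Y)\le\theta\}$, and the goal is coverage $1-\alpha$. We condition on the calibration samples throughout. Let $Z=(Z_1,\dots,Z_n)$ be the pooled source and target fitting data, and write $\bar\rho=1-\rho$.

**Assumption 2.1.** The $Z_i$ are independent, with laws $P_i$ on standard Borel spaces. Each run keeps each observation with probability $\rho\in(0,1)$. These choices are independent across observations and runs, and independent of $Z$.

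We record a subsample as $S=(S_1,\dots,S_n)$, where $S_i=Z_i$ if observation $i$ is kept and $S_i=\circ$ otherwise. Its unconditional law, which is the law of a *fresh* subsample, is
$$\nu=\bigotimes_{i=1}^n\nu_i,\qquad \nu_i=\bar\rho\,\delta_\circ+\rho P_i .$$
Learners are measurable functions of $S$. Appendix D treats randomized learners and subsamples of fixed size.

### 2.1 Doubly Propagated Calibration (DPC)

Given a subsample $s$, DPC fits a density ratio $\widehat w_s$ and a conditional score CDF $\widehat m_s$. It exponentially tilts $\widehat w_s$ so that the calibration samples agree on a constant and on several features $\widehat m_s(\tau,\cdot)$. With $\mathbb P_{\rm src}^{\rm cal}$ and $\mathbb P_{\rm tar}^{\rm cal}$ denoting calibration averages, its moment is
$$\Psi_s(\theta)=\mathbb P_{\rm src}^{\rm cal}\Big[\widehat w^{\rm tilt}_s(X)\big\{\mathbf 1(R\le\theta)-\widehat m_s(\theta,X)\big\}\Big]+\mathbb P_{\rm tar}^{\rm cal}\,\widehat m_s(\theta,X)-(1-\alpha).\tag{1}$$
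The candidate $\widehat\theta(s)$ is the first point of a fixed finite grid at which $\Psi_s\ge0$, or $+\infty$ if there is none. The reported threshold $\widehat\theta_{\rm DPC}$ is the maximum over $M$ runs.

Let $\mathcal G$ be any measurable set of *successful* subsamples, such as $\{s:\operatorname{cov}(\widehat\theta(s))\ge1-\alpha\}$. Put
$$p(Z)=\mathbb P(S\in\mathcal G\mid Z),\qquad F_M=\mathbb E\{1-p(Z)\}^M .$$
Then $F_M$ is the probability that all runs fail. Anonymous (2026) assumes that $p(Z)\ge p_{\varepsilon_n}$ with probability $1-o(1)$ and deduces $F_M\le\exp(-Mp_{\varepsilon_n})+o(1)$. We derive both $p_{\varepsilon_n}$ and the exceptional probability.

### 2.2 Existing Bounds for Overlapping Subsamples

*Disjoint blocks.* Splitting the data gives about $1/\rho$ independent trials, and in general one cannot do better. Suppose success means containing at least one observation of a rare type. In the Poisson limit, if a fresh subsample succeeds with probability $q$, then the full data contain no such observation with probability $(1-q)^{1/\rho}$. This obstruction is familiar from threshold theory (Bollobás and Thomason, 1987). Related limits are known for inclusion sampling (Dikstein and Hopkins, 2024) and for the joint failure of learners that share data (Cohen et al., 2026).

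*Reverse hypercontractivity.* For uniform random bit strings with coordinatewise correlation $\sigma$, events of probabilities $e^{-u}$ and $e^{-v}$ occur jointly with probability at least
$$\exp\{-(u+2\sigma\sqrt{uv}+v)/(1-\sigma^2)\}\tag{2}$$
(Borell, 1982; Mossel et al., 2006). Mossel et al. (2013, Proposition 8.1) extend reverse hypercontractivity to kernels bounded below by a multiple of their output law. Subsampling is not such a kernel, and the rare-type example shows that no bound like (2) holds for it.

*Enlarging the event.* The blowing-up lemma places a typical sample within Hamming distance $O(\sqrt{n\log(1/q)})$ of any event of probability $q\le 1/2$ (Marton, 1986). Dimension-free distances appear in Talagrand's (1995) control by several points, and in exponential steepness for increasing events on the discrete cube (Grimmett and Piza, 1997). The latter is the closest precursor of our margin. These results do not count how many subsamples of a given dataset come close to the event.

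## 3 The Main Result: A Sharp One-Success Principle

We first strengthen the notion of fresh-sample success (Section 3.1). We then describe two obstructions, one that requires many runs and one that requires a margin (Section 3.2). Finally, we show that they are the only obstructions (Section 3.3).

### 3.1 Step 1: Give Success a Deletion Margin

For an integer $r\ge0$, write $s'\preceq_r s$ if $s'$ is obtained from $s$ by replacing at most $r$ entries with $\circ$. Define
$$\mathcal G_r=\{s:\ s'\in\mathcal G\text{ for every }s'\preceq_r s\},\qquad q_r=\nu(\mathcal G_r).$$
Thus $q_r$ is the probability that a fresh subsample succeeds and still succeeds after any $r$ or fewer deletions. It describes a single fit and makes no reference to the dependence between runs.

### 3.2 Step 2: Identify the Two Costs

Let $e^{-u}$ be the fresh-sample success probability, and let $e^{-v}$ be the tolerated probability of a bad dataset. The cost in runs, on the log scale, is
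$$L(u,v)=\frac{(\sqrt u+\sqrt{\rho v})^2}{1-\rho}.\tag{3}$$
This is the conditional form of the exponent in (2) with $\sigma=\sqrt\rho$. It arises when success depends on a count with Gaussian fluctuations.

For the cost in deletions, let $h(x)=(e^x-1)/x$ with $h(0)=1$, and define
$$\mathcal K=\{(\kappa,\lambda)\in(0,\infty)^2:\rho h(\kappa)=h(-\lambda)\},\qquad D(u,v)=\inf_{(\kappa,\lambda)\in\mathcal K}\Big(\frac u\kappa+\frac v\lambda\Big).\tag{4}$$
The curve $\mathcal K$ has endpoints $(\kappa_\rho,0)$ and $(0,\lambda_\rho)$, where $h(\kappa_\rho)=1/\rho$ and $h(-\lambda_\rho)=\rho$. In particular, $D(u,0)=u/\kappa_\rho$ and $D(0,v)=v/\lambda_\rho$. This cost arises for a count with Poisson fluctuations. A lucky fresh subsample can then contain about $D(u,v)$ more rare observations than an unlucky full dataset.

### 3.3 Step 3: Meet Both Costs at Once

The proof couples a dataset conditioned to be bad with a fresh subsample conditioned to lie in $\mathcal G_r$. It selects observations from the dataset one at a time, aiming to reproduce the fresh subsample. When matching an observation would distort the selection probabilities too much, it skips that observation and uses one deletion. The key fact is that one selection rule attains both $L$ and $D$ (Lemma A.2).

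**Theorem 3.1.** *Suppose Assumption 2.1 holds. There is a constant $C_\rho$, depending only on $\rho$, with the following property. Let $u,v\ge0$ and $\zeta=C_\rho\sqrt{1+u+v}$. If*
$$r\ge D(u,v)+\zeta\qquad\text{and}\qquad q_r\ge e^{-u},$$
*then*
$$\mathbb P\big\{p(Z)<e^{-L(u,v)-\zeta}\big\}\le e^{-v}.\tag{5}$$
*Consequently, $F_M\le e^{-v}+\exp\{-Me^{-L(u,v)-\zeta}\}$.*

To state the converse, let $F^\star(q,r,M)$ be the supremum of $F_M$ over all $n$, all laws $P_i$, and all success sets with $q_r\ge q$.

**Theorem 3.2.** *Let $t\to\infty$. Suppose $q_t\in(0,1)$ is bounded away from one and*
$$t^{-1}\log(1/q_t)\to u\ge0,\qquad t^{-1}r_t\to d>0,\qquad t^{-1}\log M_t\to\ell>0 .$$
*Then*
$$-\frac1t\log F^\star(q_t,r_t,M_t)\ \longrightarrow\ \min\left\{\frac{\big(\sqrt{\bar\rho\,\ell}-\sqrt u\big)_+^2}{\rho},\ \ \sup_{(\kappa,\lambda)\in\mathcal K}\lambda\Big(d-\frac u\kappa\Big)_+\right\}.\tag{6}$$
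*In particular, $F^\star\to0$ if $u<\min\{\bar\rho\ell,\kappa_\rho d\}$. If $u>\min\{\bar\rho\ell,\kappa_\rho d\}$, then $F^\star\to1$.*

*For $\alpha<1/2$, the lower bounds on $F^\star$ are realized by instances of DPC in which the failure of all runs means target coverage $1/2$.*

A collection of $N$ fresh samples finds events of probability down to about $1/N$. By Theorem 3.2, regeneration finds all events with margin $r$ down to probability about $1/\min\{M^{1-\rho},e^{\kappa_\rho r}\}$, and no further. This is the meaning of the formula in the abstract. Appendix A states the supporting results, and Appendices B and C give the proofs.

## 4 Illustrations

### 4.1 Coverage and Width of DPC

**Corollary 4.1.** *Suppose Assumption 2.1 holds. Fix $q,\delta\in(0,1)$ and put $u=\log(1/q)$ and $v=\log(1/\delta)$. Let $r=\lceil D(u,v)+\zeta\rceil$ and $M\ge v\,e^{L(u,v)+\zeta}$. Suppose that, with probability at least $q$, a fresh subsample has both of these properties:*

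1. *Its candidate has coverage at least $1-\alpha$.*
2. *Deleting at most $r$ of its observations raises the moment (1) by at most $\varepsilon$ at every grid point.*

*Then DPC, run at nominal level $1-\alpha+\varepsilon$, has coverage at least $1-\alpha$ with probability at least $1-2\delta$.*

*At any nominal level, $\widehat\theta_{\rm DPC}$ is stochastically no larger than the maximum of $M$ candidates fitted on independent fresh subsamples.*

If one deletion moves the moment by at most $\beta$, the adjustment is $\varepsilon=r\beta=O\{\beta(1+u+v)\}$. The blowing-up lemma would require an adjustment of order $\beta\sqrt{n(u+v)}$, which is enough for a single run and so shows no benefit from regeneration. Our adjustment is of smaller order whenever $1\le u+v\ll n$.

Theorem 3.1 also supplies Condition A.5 of Anonymous (2026). Take $\mathcal G$ to be that paper's success set and let $v\to\infty$ slowly. If the hypotheses of the theorem hold for calibration samples of probability tending to one, the condition holds with $p_{\varepsilon_n}=e^{-L(u,v)-\zeta}$.

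A change of measure gives one way to bound $q_r$. Suppose $\mathcal G_r$ would have probability at least $1/2$ under other fitting laws $P_i'$ with $\rho\sum_i\mathrm{KL}(P_i'\|P_i)\le K$. Data processing gives $\frac12\log(1/q_r)-\log2\le K$, so $q_r\ge e^{-2K}/4$. Thus, with a margin of order $K$, any bias that such a change of law would remove is removed by $e^{O(K+1)}$ runs.

### 4.2 Numerical Values of the Constants

Two regimes are especially simple. For fixed $\delta$ and $q\to0$, the requirements are $M=q^{-1/\bar\rho+o(1)}$ and $r=\{1+o(1)\}\log(1/q)/\kappa_\rho$. For fixed $q$ and $r\asymp\log M\to\infty$, Theorem 3.2 gives
$$F^\star=\max\big\{M^{-\bar\rho/\rho},\ e^{-\lambda_\rho r}\big\}^{1+o(1)} .$$
The worst-case failure probability therefore decays only polynomially in $M$. This is consistent with the bound $\exp(-Mp_{\varepsilon_n})+o(1)$, whose second term contains the bad datasets.

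**Table 1:** Rounded values of the sharp constants.

| Rate $\rho$ | Run exponent $1/\bar\rho$ | Failure exponent $\bar\rho/\rho$ | $\kappa_\rho$ | $\lambda_\rho$ |
|---|---|---|---|---|
| 0.1 | 1.11 | 9 | 3.61 | 10.00 |
| **0.2 (DPC)** | **1.25** | **4** | **2.66** | **4.97** |
| 0.5 | 2 | 1 | 1.26 | 1.59 |
| 0.8 | 5 | 0.25 | 0.43 | 0.46 |

## 5 Discussion

Subsample regeneration reproduces the rare successes of fresh data, provided they survive a logarithmic number of deletions. The required runs and deletions both have exact worst-case rates, and learners that count observations of one type are extremal. Theorem 3.1 does not use the form of the moment (1), so it also applies to other unions of subsample refits.

The results have three limits. The constant $C_\rho$ is not evaluated, so they do not certify a small budget such as $M=20$. The probability $q_r$ depends on the learner and must be bounded separately. Finally, sharpness is in the worst case, and a particular learner may need fewer runs. The possible saving is limited, since a union bound shows that every learner needs $M\ge(1-\delta)/q_0$ to succeed with probability $1-\delta$.

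## A THEORY FOR SUBSAMPLE REGENERATION

Throughout the appendices, $C$ denotes a constant that depends only on $\rho$ and may change between appearances.

### A.1 A Two-Set Inequality

**Proposition A.1.** *Under the hypotheses of Theorem 3.1, every measurable set $B$ with $\mathbb P(Z\in B)\ge e^{-v}$ satisfies*
$$\mathbb P(S\in\mathcal G\mid Z\in B)\ge e^{-L(u,v)-\zeta}.$$

The left side is the average of $p(Z)$ over $B$. Hence the set $\{p<e^{-L(u,v)-\zeta}\}$ must have probability less than $e^{-v}$, which proves (5). The bound on $F_M$ follows from $(1-p)^M\le e^{-Mp}$.

### A.2 One Selection Rule Attains Both Costs

By Cauchy–Schwarz,
$$L(u,v)=\inf\{u/a+v/c:\ a,c>0,\ a+\rho c=\bar\rho\}.\tag{7}$$
Thus $L$ and $D$ are both infima of linear forms with positive coefficients. They are nondecreasing, homogeneous of degree one, and upper semicontinuous, which together imply continuity on $[0,\infty)^2$. Both are at most $C(u+v)$.

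Let $\psi(b)=\log(\bar\rho+\rho e^b)$. Jensen's inequality gives $\psi(b)\ge\rho b$. The convex conjugate of $\psi$ on $[0,1]$ is
$$\operatorname{kl}(\pi)=\pi\log\frac\pi\rho+(1-\pi)\log\frac{1-\pi}{\bar\rho}.$$
For $x\ge0$, let $I(x)=x\log x-x+1$. With $k_0=\max\{1,\kappa_\rho\}$, define its truncation
$$J(x)=\sup_{t\le k_0}\{tx-e^t+1\}.\tag{8}$$
Then $0\le J\le I$. The supremum is attained at $t(x)=\min\{\log x,k_0\}$, with the limiting interpretation at $x=0$.

**Lemma A.1.** *Let $a,c>0$ satisfy $a+\rho c=\bar\rho$, and let $(\kappa,\lambda)\in\mathcal K$. For $b\in\mathbb R$, define $1/a_b=1/a+b_+/\kappa$ and $1/c_b=1/c+b_+/\lambda$. Then*
$$\rho\,\frac{e^{a_bb}-1}{a_b}\le\frac{1-e^{-c_b\psi(b)}}{c_b}.\tag{9}$$

**Lemma A.2.** *There is a measurable function $\pi:[0,\infty)^2\to[0,1]$ such that, for all $f,g\ge0$, the value $\pi=\pi(f,g)$ satisfies*
$$0\le\rho f-\pi g\le D\{\rho J(f),J(g)\},\qquad g\operatorname{kl}(\pi)\le L\{\rho J(f),J(g)\}.\tag{10}$$

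In the coupling, $\rho f$ is the density of an observation in the fresh subsample and $g$ is its density in the dataset. The observation is kept with probability $\pi$. The first bound in (10) controls deletions, and the second controls the change in selection probabilities.

**Lemma A.3.** *For each $K>0$ there is a constant $C'$, depending only on $K$ and $\rho$, such that, for $H\in\{L,D\}$ and all $u,v\ge0$,*
$$H\{(\sqrt u+K)^2,(\sqrt v+K)^2\}\le H(u,v)+C'\sqrt{1+u+v}.$$

### A.3 Counting Learners

In a *counting instance*, each observation is independently marked with probability $\gamma$, and a subsample succeeds if it has at least $j\ge1$ marks. Then $\mathcal G_r$ consists of the subsamples with at least $j+r$ marks.

**Proposition A.2.** *Let $\alpha<1/2$. Every counting instance is realized by DPC in a covariate-shift problem with a bounded density ratio. For calibration samples whose probability tends to one as their size grows, successful runs have coverage one and all other runs have coverage $1/2$.*

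## B Technical Derivations for the Guarantee

### B.1 Proof of Lemma A.1

First let $b\le0$. The left side of (9) minus the right side vanishes at zero and has derivative $\rho\{e^{ab}-e^{b-(1+c)\psi(b)}\}$. This derivative is nonnegative because
$$b-(1+c)\psi(b)\le(1-\rho-\rho c)b=ab .$$
So (9) holds for $b\le0$. The case $b>0$ takes three steps.

*Step 1: a lower bound on $\psi$.* We show that
$$\psi(b)\ge\rho\,b\,h(z)\qquad\text{when}\qquad\frac1z=\frac1{\kappa_\rho}+\frac1{\bar\rho b}.\tag{11}$$
Use $z\in[0,\kappa_\rho)$ as the variable and put $\vartheta=1-z/\kappa_\rho$. Then $b=z/(\bar\rho\vartheta)$ and $b'=1/(\bar\rho\vartheta^2)$. Define
$$\chi(z)=\rho\{\vartheta e^z+(e^z-1)/\kappa_\rho\}.$$
We have $\chi(0)=\rho$, $\chi(\kappa_\rho)=1$, and $0<\chi'=\rho\vartheta e^z\le\chi$.

For $t'\in[0,\kappa_\rho]$, the substitution $t=z+\vartheta t'$ satisfies $t\ge t'$. It gives
$$1-\chi(z)=\rho\int_z^{\kappa_\rho}e^t\Big(1-\frac t{\kappa_\rho}\Big)dt\ \ge\ \vartheta^2\rho\int_0^{\kappa_\rho}e^{t'}\Big(1-\frac{t'}{\kappa_\rho}\Big)dt'=\vartheta^2\bar\rho .$$
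Therefore $(\operatorname{logit}\chi)'=\chi'/\{\chi(1-\chi)\}\le b'$. Integrating gives $\operatorname{logit}\chi\le\operatorname{logit}\rho+b=\operatorname{logit}\psi'(b)$, so $\chi\le\psi'(b)$.

Finally, $\rho bh(z)=\rho(e^z-1)/(\bar\rho\vartheta)$ has derivative $\chi b'$, whereas $\psi(b)$ has derivative $\psi'(b)b'$. Both vanish at $z=0$, and (11) follows.

*Step 2: a gradient inequality.* On $\Omega=\{(x,y)\in(0,\infty)^2:yh(x)<1\}$, define
$$\omega=-\log\{1-yh(x)\},\qquad h\{z(x,y)\}=\omega/y .$$
Since $\omega/y>h(x)>1$, the function $z$ is positive and smooth. We show that
$$x\sqrt{\partial_xz}+y\sqrt{\partial_yz}\ \ge\ z.\tag{12}$$

Differentiation gives
$$h'(z)\,\partial_xz=h'(x)e^\omega,\qquad y^2h'(z)\,\partial_yz=e^\omega-1-\omega .$$
Define $\varphi$ on $[1,\infty)$ by $\varphi\{h(z)\}=z\sqrt{h'(z)}$. Then (12) is equivalent to
$$\varphi(\omega/y)\le e^{\omega/2}\varphi\{h(x)\}+\sqrt{e^\omega-1-\omega}.\tag{13}$$

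From $z^2h'(z)=ze^z-e^z+1$ we obtain $\varphi'\{h(z)\}=e^z/\{2h'(z)^{3/2}\}$. The function $\log h'(z)=\log\int_0^1te^{tz}dt$ is convex, with slope $2/3$ at zero. Hence $\varphi'$ is nonincreasing, with $\varphi'(1)=\sqrt2$. Since $\varphi(1)=0$,
$$w\varphi'(w)=(w-1)\varphi'(w)+\varphi'(w)\le\varphi(w)+\sqrt2 .$$
Thus $\{\varphi(w)+\sqrt2\}/w$ is nonincreasing.

Now $\omega/y=Q\,h(x)$, where $Q=\omega/(1-e^{-\omega})\ge1$. The preceding monotonicity gives
$$\varphi(\omega/y)\le Q\,\varphi\{h(x)\}+\sqrt2\,(Q-1).$$
The inequality $\omega\le2\sinh(\omega/2)$ gives $Q\le e^{\omega/2}$. The inequality $t\coth t\le1+t^2/3$ gives $Q-1\le\omega/2+\omega^2/12$, so
$$2(Q-1)^2\le\frac{\omega^2}2+\frac{\omega^3}6+\frac{\omega^4}{72}\le e^\omega-1-\omega .$$
This proves (13).

*Step 3: integration along a path.* For $\tau\in[0,1/b]$, define
$$\frac1{x_\tau}=\frac1\kappa+\frac\tau a,\qquad\frac1{y_\tau}=\frac1{\rho\lambda}+\frac\tau{\rho c}.$$
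At $\tau=0$, the definition of $\mathcal K$ gives $y_0h(x_0)=1-e^{-\lambda}$. Hence $\omega=\lambda$ and $z=\kappa_\rho$ there. Both coordinates decrease in $\tau$, so the path stays in $\Omega$. By Cauchy–Schwarz and (12),
$$\frac d{d\tau}\frac1z=\frac1{z^2}\Big(\frac{x^2\partial_xz}a+\frac{y^2\partial_yz}{\rho c}\Big)\ge\frac1{a+\rho c}=\frac1{\bar\rho}.$$

At $\tau=1/b$ we have $x=a_bb$, $y=\rho c_bb$, and $1/z\ge1/\kappa_\rho+1/(\bar\rho b)$. Since $h$ is increasing, (11) gives $\omega/y=h(z)\le\psi(b)/(\rho b)$. That is, $\omega\le c_b\psi(b)$. Therefore $yh(x)\le1-e^{-c_b\psi(b)}$, and dividing by $c_b$ gives (9). ∎

### B.2 Proof of Lemma A.2

Write $D_0$ and $L_0$ for the two upper bounds in (10). Fix $a,c,\kappa,\lambda$ as in Lemma A.1.

Both $a_bb$ and $-c_b\psi(b)$ are at most $k_0$. For $b>0$, this holds because $a_bb\le\kappa\le\kappa_\rho$ and $\psi(b)>0$. For $b\le0$, it holds because $ab\le0$ and $-c\psi(b)\le(\bar\rho/\rho)\log(1/\bar\rho)\le1$.

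Apply (8) at these two values of $t$, and then apply (9):
$$\rho fb-g\psi(b)\le\frac{\rho\{J(f)+e^{a_bb}-1\}}{a_b}+\frac{J(g)+e^{-c_b\psi(b)}-1}{c_b}\le\frac{\rho J(f)}{a_b}+\frac{J(g)}{c_b}.$$
Taking infima separately over $(a,c)$ and $(\kappa,\lambda)$ gives
$$\rho fb-g\psi(b)\le L_0+b_+D_0\qquad\text{for all }b\in\mathbb R.\tag{14}$$

Let $\eta$ be the point of $[\rho f-D_0,\rho f]$ nearest to $\rho g$. Then
$$\min\{\rho f,\rho g\}\le\eta\le\max\{\rho f-D_0,\rho g\}.$$
Use the upper bound for $b>0$ and the lower bound for $b\le0$. By (14) and $\rho b\le\psi(b)$,
$$\eta b-g\psi(b)\le L_0\qquad\text{for all }b\in\mathbb R .$$
Letting $b\to\pm\infty$ shows that $0\le\eta\le g$. Set $\pi=\eta/g$, or $\pi=\rho$ if $g=0$. The first part of (10) holds by the choice of $\eta$, and the second follows by taking the supremum over $b$. ∎

### B.3 Proof of Lemma A.3

For $L$, the claim is immediate from (3). For $D$, note that the infimum in (4) is unchanged if we allow all positive pairs with $\rho h(\kappa)\le h(-\lambda)$.

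The derivative of $\log h$ lies in $(0,1)$, and it is at least some $c_1>0$ on $[-\lambda_\rho,\kappa_\rho]$. On $\mathcal K$ we have $\log h(\kappa)-\log h(-\lambda)=\log(1/\rho)$, so $\kappa+\lambda\ge\log(1/\rho)$.

Put $c_0=c_1\log(1/\rho)/2$ and take $\epsilon\in(0,1/2]$. Multiplying $(\kappa,\lambda)\in\mathcal K$ by $1-\epsilon$ lowers $\log h(\kappa)-\log h(-\lambda)$ by at least $2\epsilon c_0$. Adding $\epsilon c_0$ to both coordinates then raises it by at most $2\epsilon c_0$. The resulting pair is therefore allowed.

By Cauchy–Schwarz,
$$\frac{(\sqrt u+K)^2}{(1-\epsilon)\kappa+\epsilon c_0}\le\frac u{(1-\epsilon)\kappa}+\frac{K^2}{\epsilon c_0},$$
and likewise for $v$ and $\lambda$. The quantity to be bounded is thus at most $D(u,v)/(1-\epsilon)+2K^2/(\epsilon c_0)$. Choose $\epsilon=1/(2\sqrt{1+u+v})$ and use $D(u,v)\le C(u+v)$. ∎

### B.4 Proof of Proposition A.1

The coordinatewise construction follows Marton (1986). Measuring entropy through conditional intensities parallels the Poisson control method of Klartag and Lehec (2019).

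*Step 1: the coupling.* Let $f_i(\cdot\mid s_{<i})$ be the conditional density, relative to $\nu_i$, of coordinate $i$ under $\nu(\cdot\mid\mathcal G_r)$. Let $g_i(\cdot\mid z_{<i})$ be the conditional density, relative to $P_i$, of $Z_i$ given $Z\in B$ and $Z_{<i}=z_{<i}$. Set them equal to one where they are undefined.

Define a law $\mathbb Q$ on $(Z_i,\xi_i,\widetilde S_i)_{i\le n}$ recursively. Given the past, abbreviate $f_i=f_i(\cdot\mid\widetilde S_{<i})$ and $g_i=g_i(\cdot\mid Z_{<i})$, and put $\pi_i=\pi(f_i,g_i)$.

1. Draw $Z_i$ from $g_iP_i$.
2. Draw $\xi_i$ from $\operatorname{Bernoulli}\{\pi_i(Z_i)\}$.
3. If $\xi_i=1$, set $\widetilde S_i=Z_i$. Otherwise, draw $\widetilde S_i$ from the normalization of $f_i\nu_i-\pi_ig_iP_i$, or set $\widetilde S_i=\circ$ if that measure is zero.

The measure in the third step is nonnegative by (10). Its mass is the conditional probability that $\xi_i=0$, so $\widetilde S_i$ has conditional law $f_i\nu_i$. Hence $\widetilde S\sim\nu(\cdot\mid\mathcal G_r)$ under $\mathbb Q$, and $Z$ has its original law conditioned on $B$.

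Let $S$ be the subsample of $Z$ selected by $\xi$. Then
$$S\preceq_N\widetilde S,\qquad N=\sum_i\mathbf 1\{\xi_i=0,\ \widetilde S_i\ne\circ\}.\tag{15}$$

*Step 2: the entropy budgets.* Put
$$U=\sum_i\int\rho J(f_i)\,dP_i,\qquad V=\sum_i\int J(g_i)\,dP_i .$$
Since $J\le I$, the chain rule for relative entropy gives $\mathbb E_{\mathbb Q}U\le u$ and $\mathbb E_{\mathbb Q}V\le v$. We also need these bounds in probability.

Let $t_i=t(f_i)$ on observations and $t_i(\circ)=0$. Define
$$\Lambda=\sum_i\Big\{t_i(\widetilde S_i)-\int(e^{t_i}-1)\,d\nu_i\Big\},$$
which is a function of $\widetilde S$ alone. Iterated conditioning and $1+x\le e^x$ give $\mathbb E_\nu e^\Lambda\le1$. Thus $\mathbb E_{\mathbb Q}e^\Lambda\le e^u$, and $\mathbb Q(\Lambda>u+3)\le e^{-3}<1/20$.

Under $\mathbb Q$, the conditional means of the increments of $\Lambda$ sum to $U$, by (8). Also $x\,t(x)^2\le CJ(x)$ for all $x\ge0$, because the ratio is continuous away from $1$ and has finite limits at $0$, $1$, and $\infty$. Orthogonality of martingale increments gives
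$$\mathbb E_{\mathbb Q}(\Lambda-U)^2\le\mathbb E_{\mathbb Q}\sum_i\int\rho f_it_i^2\,dP_i\le Cu .$$
By Chebyshev's inequality, $U\le u+3+C\sqrt u$ outside an event of probability $2/20$.

The same argument applies to $V$, with $g_i$, $P_i$, and $Z_i$ in place of $f_i$, $\nu_i$, and $\widetilde S_i$. Therefore, with $\mathbb Q$-probability at least $16/20$,
$$U\le(\sqrt u+C)^2,\qquad V\le(\sqrt v+C)^2.\tag{16}$$

*Step 3: deletions and selection cost.* The conditional means of the increments of $N$ sum to
$$\sum_i\int(\rho f_i-\pi_ig_i)\,dP_i\le D(U,V).$$
This follows from (10), because $D$ is an infimum of linear forms. The increments are indicators, so the associated martingale has variance at most $\mathbb E_{\mathbb Q}D(U,V)\le C(u+v)$.

Next, let
$$\Gamma=\sum_i\Big\{\xi_i\log\frac{\pi_i(Z_i)}\rho+(1-\xi_i)\log\frac{1-\pi_i(Z_i)}{\bar\rho}\Big\}.$$
By (7) and (10), the conditional means of its increments sum to
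$$\sum_i\int g_i\operatorname{kl}(\pi_i)\,dP_i\le L(U,V).$$
For $\pi\in[0,1]$,
$$\pi\log^2\frac\pi\rho+(1-\pi)\log^2\frac{1-\pi}{\bar\rho}\le C\operatorname{kl}(\pi),$$
since the ratio of the left side to $\operatorname{kl}(\pi)$ extends continuously to $[0,1]$. The martingale associated with $\Gamma$ therefore also has variance at most $C(u+v)$.

Apply Chebyshev's inequality to both martingales, each with failure probability $1/20$. Combine this with (16) and Lemma A.3. If $C_\rho$ is large enough, the event
$$\mathcal E=\{\widetilde S\in\mathcal G_r,\ \ N\le r,\ \ \Gamma\le L(u,v)+\zeta-\log2\}$$
has $\mathbb Q$-probability at least $1/2$. By (15), $S\in\mathcal G$ on $\mathcal E$.

*Step 4: change of measure.* Let $\mathbb Q_0$ be the same construction, except that each $\xi_i$ is drawn from $\operatorname{Bernoulli}(\rho)$. Then $d\mathbb Q/d\mathbb Q_0=e^\Gamma$.

Each $g_i$ depends only on $Z_{<i}$. So under $\mathbb Q_0$, the data have their law conditioned on $B$, and $\xi$ is an independent Bernoulli vector. Hence
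$$\mathbb P(S\in\mathcal G\mid Z\in B)\ge\mathbb Q_0(\mathcal E)\ge2e^{-L(u,v)-\zeta}\,\mathbb Q(\mathcal E)\ge e^{-L(u,v)-\zeta}.\qquad∎$$

### B.5 Proof of Corollary 4.1

At the adjusted level, the moment is $\Psi_s-\varepsilon$. Let $\mathcal G$ be the set of subsamples whose adjusted candidate has coverage at least $1-\alpha$.

Suppose $s$ has the two stated properties and $s'\preceq_rs$. Then $\Psi_{s'}-\varepsilon\le\Psi_s$ on the grid, so the adjusted candidate for $s'$ is at least $\widehat\theta(s)$. Thus $s\in\mathcal G_r$ and $q_r\ge q$. Theorem 3.1 gives $F_M\le2\delta$.

For the last claim, Jensen's inequality gives
$$\mathbb P(\widehat\theta_{\rm DPC}\le\theta)=\mathbb E\big[\mathbb P\{\widehat\theta(S)\le\theta\mid Z\}^M\big]\ge\mathbb P\{\widehat\theta(S)\le\theta\}^M.\qquad∎$$

## C Technical Derivations for Sharpness

### C.1 Proof of Proposition A.2

Let $X=(X_1,X_2)\in\{0,1\}^2$ have independent coordinates. The mark $X_2$ is $\operatorname{Bernoulli}(\gamma)$ in both domains. The probability of $X_1=1$ is $\alpha/2$ in the source and $1/2$ in the target. Take $Y=X_1$, the score $R=|Y|$, and the grid $\{0,1\}$.

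Let $\widehat m_s(\theta,x)=\mathbf 1(\theta\ge0)$. Let $\widehat w_s$ be the true density ratio if $s$ has at least $j$ marks, and let $\widehat w_s\equiv1$ otherwise. All balance features are constant, so tilting only normalizes the weights.

By (1), $\Psi_s(1)=\alpha$, and $\Psi_s(0)$ equals $\alpha$ minus the weighted source fraction with $X_1=1$. As the calibration size grows, this fraction tends to $1/2$ under the true ratio and to $\alpha/2$ under constant weights. The candidates are then $1$ and $0$, with coverages $1$ and $1/2$. ∎

### C.2 Proof of Theorem 3.2

Write $E_{\rm run}$ and $E_{\rm del}$ for the two terms in (6).

*Upper bound.* If their minimum is zero, the bound $F^\star\le1$ suffices. Otherwise, take $0<v<\min\{E_{\rm run},E_{\rm del}\}$. Then $L(u,v)<\ell$ and $D(u,v)<d$.

By continuity and homogeneity, Theorem 3.1 applies at $(\log(1/q_t),tv)$ for large $t$, with $\zeta=O(\sqrt t)$. It gives $F^\star\le e^{-tv}+\exp(-e^{\epsilon t})$ for some $\epsilon>0$.

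*Lower bound from the number of runs.* Fix $t$, and let $\bar\Phi$ be the standard normal survival function. Define $x_t$ by $\bar\Phi(x_t+1)=q_t$, so that $x_t=\sqrt{2tu}+o(\sqrt t)$. Consider the counting instance with
$$\gamma=n^{-1/2},\qquad j=\lceil\rho n\gamma+x_t\sqrt{\rho n\gamma}\rceil .$$

Let $N_Z$ and $N_S$ count the marks in the data and in one subsample. As $n\to\infty$, the variables
$$G_0=\frac{N_Z-n\gamma}{\sqrt{n\gamma}},\qquad G_1=\frac{N_S-\rho N_Z}{\sqrt{\rho\bar\rho\,n\gamma}}$$
converge jointly to independent standard normals. Success means $\sqrt\rho\,G_0+\sqrt{\bar\rho}\,G_1\ge x_t$. The fixed margin $r_t$ is negligible on this scale, so $\nu(\mathcal G_{r_t})\to\bar\Phi(x_t)>q_t$. The instance is therefore admissible for large $n$.

On the event $\{G_0\le-y\}$, take a union bound over the runs and let $n\to\infty$. For every real $y$,
$$F^\star\ge\bar\Phi(y)\left[1-M_t\,\bar\Phi\Big(\frac{x_t+\sqrt\rho\,y}{\sqrt{\bar\rho}}\Big)\right].\tag{17}$$
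If $v>E_{\rm run}$, then $L(u,v)>\ell$. With $y=\sqrt{2tv}$, the bracket tends to one, so $F^\star\ge e^{-tv-o(t)}$. If $u>\bar\rho\ell$, the choice $y=-t^{1/4}$ gives $F^\star\to1$.

The bound (17) holds for every margin. It also holds when the runs are dependent, provided each is marginally a rate-$\rho$ subsample chosen independently of the data.

*Lower bound from the margin.* Let $v\ge0$ satisfy $D(u,v)>d$. This holds whenever $v>E_{\rm del}$, because $\lambda\le\lambda_\rho$ on $\mathcal K$. It also holds for $v=0$ when $u>\kappa_\rho d$.

Along the closure of $\mathcal K$, the ratio $I(e^\kappa)/I(e^{-\lambda})$ varies continuously from $0$ to $\infty$. We can therefore choose $(\kappa,\lambda)$ in that closure and $\mu>0$ such that
$$u=\mu I(e^\kappa),\qquad v=(\mu/\rho)I(e^{-\lambda}).$$
Then
$$d<D(u,v)\le\mu\{e^\kappa-h(\kappa)\}+\frac\mu\rho\{h(-\lambda)-e^{-\lambda}\}=\mu e^\kappa-\frac\mu\rho e^{-\lambda}.$$
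For a point of $\mathcal K$, the middle expression is $u/\kappa+v/\lambda$. At the endpoints, it equals $D(u,0)$ or $D(0,v)$.

Choose $j_0$ with $\mu e^{-\lambda}/\rho<j_0<\mu e^\kappa-d$. Consider the counting instance with $\gamma=t\mu/(\rho n)$ and $j=\lceil tj_0\rceil$. As $n\to\infty$,
$$\nu(\mathcal G_{r_t})\to\mathbb P\{\operatorname{Poi}(t\mu)\ge j+r_t\},\qquad\mathbb P(N_Z<j)\to\mathbb P\{\operatorname{Poi}(t\mu/\rho)<j\}.$$

By Cramér's theorem, $\operatorname{Poi}(t\mu)/t$ has large-deviation rate $\mu I(x/\mu)$ at $x$. Since $j_0+d<\mu e^\kappa$, the first limit is at least $e^{-t(u-\epsilon)}$ for some $\epsilon>0$ and large $t$ when $u>0$. It tends to one when $u=0$. In both cases it eventually exceeds $q_t$, so the instance is admissible.

The second limit is at least $e^{-tv-o(t)}$, and it tends to one when $v=0$. When $N_Z<j$, no subset of the data succeeds. Hence $F^\star\ge e^{-tv-o(t)}$ for every $v>E_{\rm del}$, and $F^\star\to1$ when $u>\kappa_\rho d$.

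The three bounds together give (6) and the threshold. Both lower bounds use counting instances, so Proposition A.2 realizes them within DPC. ∎

## D Additional Regeneration Schemes

Both extensions increase $u$ by at most $\log4$. By Lemma A.3, this is absorbed by enlarging $C_\rho$.

### D.1 Randomized Learners

Suppose each run uses an independent seed $\omega$. Let $q_r(\omega)$ be the fresh-sample probability for that seed, and assume $\mathbb E\,q_r(\omega)\ge e^{-u}$. Put $u'=u+\log2$.

For a seed with $q_r(\omega)\ge e^{-u'}$, apply Proposition A.1 at $\log\{1/q_r(\omega)\}$. Since $L(u,v)-u$ is nondecreasing in $u$,
$$\mathbb P(\text{success}\mid\omega,\ Z\in B)\ge q_r(\omega)\,e^{u'}e^{-L(u',v)-\zeta},$$
with $\zeta$ evaluated at $(u',v)$. These seeds contribute at least $e^{-u'}$ to $\mathbb E\,q_r(\omega)$. Averaging over the seed gives Proposition A.1, and hence Theorem 3.1, with $u'$ in place of $u$.

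### D.2 Subsamples of Fixed Size

Suppose the data are i.i.d., the learner is symmetric, and each run draws exactly $k=\rho n$ observations. Let $A$ be a measurable set of $k$-samples, of probability at least $e^{-u}$, whose members remain successful after any $r$ or fewer *replacements*.

In Appendix B.4, replace $\mathcal G_r$ by the set of configurations that have at least $k$ observations, the first $k$ of which lie in $A$. This set has $\nu$-probability at least $e^{-u}/2$, because $k$ is a median of $\operatorname{Binomial}(n,\rho)$.

Let $T(\xi)$ consist of the first $k$ selected indices, completed if necessary with the smallest unselected ones. On $\mathcal E$, the sample $Z_{T(\xi)}$ differs from a member of $A$ by at most $r$ replacements, so it succeeds.

If $B$ is permutation invariant, the data are exchangeable given $B$. Then $\mathbb P(Z_{T(\xi)}\text{ succeeds}\mid Z\in B)$ equals the average over $B$ of the fraction of successful $k$-subsets. The set on which that fraction is small is permutation invariant, so Theorem 3.1 follows as before.

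If fixed fractions $\rho$ are drawn separately from the source and target samples, apply the construction within each. The factor $1/2$ then becomes $1/4$.
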